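# Relax, Compensate, and What Remains: On the Worst-Case Error of Compensations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much error can remain when a maximum a posteriori (MAP) problem is relaxed, by dropping equivalence constraints, and the relaxation is then compensated for. Compensation is known to be exact in an idealized case, where a dropped constraint splits a model in two. We find that, for every relaxation, the worst-case error of the tightest compensated upper bound *equals* the distance to this idealized case. This distance is the least total dynamic range $\tau$ of a set of factors whose removal makes every dropped constraint split the model. Binary models already realize a constant fraction of $\tau$, whatever the graph, the weights and the sizes of the factors. We further show that any compensation, and so any fixed point of max-product belief propagation, errs by at most $(r+1)\tau$ for factors over at most $r$ variables, and that this constant is optimal. Finally, we determine exactly by how much one relaxation can lose to another once both are compensated for.

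## 1 Introduction

Many approximations to the MAP problem solve a simpler model exactly. Mini-bucket approximations, for example, amount to cloning variables and dropping the equivalence constraints that tie the clones together [2, 3]. Choi and Darwiche proposed to compensate for such a relaxation with auxiliary parameters [1]. One of their compensations, REC-BP, generalizes max-product belief propagation. The other, REC-I, gives upper bounds.

Their first compensation is derived from a case where it is exact: a single constraint is dropped, and the model falls into two parts. A useful relaxation is rarely of this kind. We ask here whether this idealized case nevertheless governs the error in general, and we find that it does.

More specifically, we fix a structure, a relaxation, and a bound on the dynamic range of each factor. We let $\tau$ be the least total range of the factors that must be removed before every dropped constraint splits the model. First, we show that the worst-case error of the best REC-I compensation is exactly $\tau$. Second, we show that it is still at least $\tau/250$ when all variables are binary, which is our main technical result. Third, we bound the error of *every* REC-BP and REC-I compensation in terms of $\tau$, with optimal constants. Fourth, we extend the exact formula to the comparison of any two relaxations.

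Proofs that do not appear in the text are collected in the Appendix.

## 2 Relaxations and Compensations

A *structure* $\mathcal S$ consists of variables $\mathbf X$, nonempty factor scopes $\mathbf X_a$, weights $w_a\ge 0$, and $k$ equivalence constraints $X_i\equiv X_j$ that are to be relaxed. We assume that the constraints, viewed as edges between variables, form a forest, as they do when they arise from cloning.

A *model* on $\mathcal S$ gives each variable a finite set of states, the same for equivalent variables. It gives each scope a real-valued log factor $\phi_a$ with
$$\max\phi_a-\min\phi_a\le w_a .$$
Let $f(\mathbf x)=\sum_a\phi_a(\mathbf x_a)$, and call an assignment *valid* if it satisfies all $k$ constraints.

Each constraint $e=(X_i\equiv X_j)$ has its own real parameters $\theta(X_i)$ and $\theta(X_j)$. We write
$$c(\mathbf x)=f(\mathbf x)+\sum_e\big[\theta(X_i{=}x_i)+\theta(X_j{=}x_j)\big],\qquad s_e(x)=\theta(X_i{=}x)+\theta(X_j{=}x).$$
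As in [1], $\mathsf{map}^\star$ is the maximum of $f$ over valid assignments, $\mathsf{r\text{-}map}^\star$ is its maximum over all assignments, and $\mathsf{c\text{-}map}^\star$ is the maximum of $c$ over all assignments. An argument $(X{=}x)$ restricts any of these maxima to assignments with $X=x$.

The *value* of a compensation, its estimate of $\mathsf{map}^\star$, is $U=\frac1{1+k}\mathsf{c\text{-}map}^\star$. The two compensations of [1] require, for all constraints $e$ and states $x$:
$$\text{REC-BP:}\quad \mathsf{c\text{-}map}(X_i{=}x)=\mathsf{c\text{-}map}(X_j{=}x)=s_e(x)+kU,\tag{1}$$
$$\text{REC-I:}\quad \mathsf{c\text{-}map}(X_i{=}x)=\mathsf{c\text{-}map}(X_j{=}x)=(1+k)\,s_e(x).\tag{2}$$

These equations can have many solutions, so we first identify the best upper bound among the solutions of Equation 2. Call a distribution $\mu$ over all assignments *consistent* if $X_i$ and $X_j$ have the same marginal for each constraint, and let
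$$\mathsf{lp}^\star=\max_{\mu\text{ consistent}}\mathbb E_\mu f=\min_\lambda\max_{\mathbf x}\Big[f(\mathbf x)+\sum_e\big(\lambda_e(x_i)-\lambda_e(x_j)\big)\Big].\tag{3}$$
The second equality is linear programming duality. This is the Lagrangian, or dual decomposition, bound of the relaxation [4, 5], and $\mathsf{map}^\star\le\mathsf{lp}^\star\le\mathsf{r\text{-}map}^\star$.

**Proposition 1** *Every REC-I compensation has value at least $\mathsf{lp}^\star$, and some REC-I compensation has value exactly $\mathsf{lp}^\star$.*

This adapts a result of Weiss, Yanover and Meltzer on convex belief propagation [6]. It tells us that $\mathsf{lp}^\star-\mathsf{map}^\star$ is the error that no REC-I compensation can remove.

## 3 Splitting Sets

Let $G$ be the factor graph of the relaxation, together with one edge $X_iX_j$ for each relaxed constraint. We call a set $F$ of factors a *splitting set* if no cycle of $G-F$ passes through a constraint. Equivalently, once $F$ is removed, dropping any one constraint splits a component into two. The *splitting weight* of the structure is
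$$\tau=\min\{w(F):F\text{ is a splitting set}\},\qquad w(F)=\sum_{a\in F}w_a .$$
If we remove both a splitting set and the constraints, the variables fall into connected components that we call *pieces*. The constraints form a forest on the pieces, with no loops or parallel edges.

Consider, for example, a pairwise model whose relaxation has no cycles. Then $\tau$ is the weight of the edges outside a maximum spanning forest of the original graph. For a $10\times10$ grid with unit weights, $\tau=81$.

In general, a splitting set is a subset feedback vertex set in which only factors may be deleted. Its minimum weight is NP-hard to compute, but can be approximated within a factor of 8 [7].

## 4 The Error of a Compensation

### 4.1 Intuitions: A Single Constraint

Suppose that only $X_i\equiv X_j$ is relaxed. A splitting set is then a set of factors separating $X_i$ from $X_j$, so $\tau$ is the weight of a minimum cut.

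This cut can lie far from the constraint. Take a long cycle, with strong factors next to $X_i$ and $X_j$, and one weak factor on the opposite side. The relaxation alone can have a large error, since the strong factors can pull $X_i$ and $X_j$ toward different states. Without the weak factor, however, we would be in the idealized case. We thus expect the error after compensation to be at most the range of the weak factor.

For the converse, take binary variables and let every factor reward agreement among its variables, but interchange the two states of $X_j$. The relaxation can satisfy all factors in two complementary ways, and their even mixture is consistent, so there is nothing for a compensation to correct. A valid assignment must violate a factor on every path from $X_i$ to $X_j$, and so it pays for a cut.

### 4.2 Intuitions: Twisting Many Constraints

This construction extends to any structure. Give each constraint a label $\xi_e\in\mathbb Z_2^m$. Since the constraints form a forest, there are offsets $o_v\in\mathbb Z_2^m$ with $o_i+o_j=\xi_e$ for each constraint. The *twisted model* has states $\mathbb Z_2^m$ and factors
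$$\phi_a(\mathbf x_a)=\begin{cases}0&\text{if }x_v+o_v\text{ is the same for all }X_v\in\mathbf X_a,\\-w_a&\text{otherwise.}\end{cases}$$
In the second case we say that the factor is *violated*.

Setting $x_v=o_v+g$, for a common uniformly random $g$, violates no factor and makes every variable uniform. Hence $\mathsf{lp}^\star=0$. Moreover, $\mathsf{r\text{-}map}(X{=}x)=0$ for all $X$ and $x$, so $\theta=0$ satisfies both Equations 1 and 2. These are the parameters from which the algorithm of [1] starts, so it stops at once.

On the other hand, if $\mathbf x$ is valid, then $\mathbf y=\mathbf x+\mathbf o$ satisfies
$$y_i+y_j=\xi_e\quad\text{for each constraint }e.\tag{4}$$
A valid assignment therefore violates a factor on every cycle of $G$ whose labels have a nonzero sum.

### 4.3 General Properties

**Theorem 1** *Consider a structure with $k$ relaxed constraints and splitting weight $\tau$. Every model on it has $\mathsf{lp}^\star-\mathsf{map}^\star\le\tau$, and some model with $2^k$ states per variable has $\mathsf{lp}^\star-\mathsf{map}^\star=\tau$.*

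The best compensation is thus as good as the best splitting set, although it never has to find one. In the worst case it is no better. We can also optimize over the relaxation.

**Corollary 1** *Consider a weighted factor graph with factors over at most $\omega+1$ variables. Among its relaxations by cloning that have treewidth at most $\omega$, the least worst-case value of $\mathsf{lp}^\star-\mathsf{map}^\star$ equals the least weight of a set of factors whose deletion leaves treewidth at most $\omega$. The same holds for $\mathsf{r\text{-}map}^\star-\mathsf{map}^\star$.*

In the worst case, then, compensation can repair a badly placed relaxation, but it does not improve the best placed one.

The models that attain Theorem 1 have many states, and one may suspect that binary models behave far better on some structures. Our next result rules this out.

**Theorem 2** *On any structure with splitting weight $\tau$, there is a model with binary variables for which $\mathsf{lp}^\star-\mathsf{map}^\star\ge\tau/250$. Indeed, the inequality holds in expectation for the twisted model with independent uniform labels in $\mathbb Z_2$.*

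The constant does not depend on $k$, the degrees, the weights or the sizes of the factors. For pairwise structures, the models are Ising models without fields.

We turn next to arbitrary solutions of Equations 1 and 2, since an iterative algorithm need not find the best one.

**Theorem 3** *Consider a model whose factors have at most $r$ variables, on a structure with splitting weight $\tau$. Every REC-BP compensation satisfies, for each variable $X$ and state $x$,*
$$-r\tau\ \le\ \big[\mathsf{c\text{-}map}(X{=}x)-kU\big]-\mathsf{map}(X{=}x)\ \le\ (r+1)\tau,$$
*and hence $-r\tau\le U-\mathsf{map}^\star\le(r+1)\tau$. Every REC-I compensation satisfies $0\le U-\mathsf{map}^\star\le(r+1)\tau$. For each $r\ge2$, the constants $r$ and $r+1$ are optimal.*

When $\tau=0$, we recover the exactness of REC-BP in the idealized case [1, Proposition 1]. When the relaxation is fully disconnected, the theorem applies to every fixed point of max-product belief propagation [1, Theorem 1], including those with tied max-marginals.

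### 4.4 Comparing Two Relaxations

Suppose that $\mathcal R$ and $\mathcal R'$ are two relaxations, by cloning, of one weighted factor graph. We refer to a variable and its clones as its *copies*, and we write $X^a$ for the copy of $X$ that factor $a$ uses in $\mathcal R$.

Consider a cycle that remains in $\mathcal R'$. It visits factors $a_0,a_1,\dots,a_m=a_0$, where $a_{t-1}$ and $a_t$ share a copy, in $\mathcal R'$, of some variable $X_t$. Its *word* is
$$\prod_{t=1}^m\big(X_t^{a_{t-1}}\big)^{-1}X_t^{a_t},$$
an element of the free group generated by the copies in $\mathcal R$. We say that the cycle is *lost* in $\mathcal R$ if its word is not the identity. Let $\tau(\mathcal R,\mathcal R')$ be the least weight of a set of factors that meets every lost cycle.

**Theorem 4** *The maximum of $\mathsf{lp}^\star_{\mathcal R}-\mathsf{lp}^\star_{\mathcal R'}$, over all models with the given weights, is $\tau(\mathcal R,\mathcal R')$.*

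With positive weights, $\mathcal R$ is therefore at least as tight as $\mathcal R'$ on every model exactly when no cycle is lost. This can be tested in polynomial time, by reducing the words of the fundamental cycles of a spanning forest of $\mathcal R'$.

## 5 An Algorithm to Find Splitting Sets

We now describe the construction behind Theorem 2. A random binary twist frustrates each cycle through a constraint with probability $\frac12$, so one might try to add up the errors of disjoint cycles. This loses a logarithmic factor. A fully relaxed cubic graph with $n$ variables, unit weights and girth $\Omega(\log n)$ has $\tau=\Theta(n)$, but only $O(n/\log n)$ edge-disjoint cycles.

We instead convert the MAP assignments of the twisted models into a splitting set. For each $\xi\in\mathbb Z_2^k$, fix a MAP assignment $\mathbf x$ of the binary twisted model, and let $\mathbf y=\mathbf x+\mathbf o$. For uniformly random $\xi$, define
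$$p_a=\Pr(a\text{ is violated}),\qquad d(u,v)=\Pr(y_u\ne y_v).$$
The expected error is then $\Phi=\sum_a w_ap_a$. The function $d$ is a pseudometric on variables, and two variables of factor $a$ are at distance at most $p_a$.

Fix $\delta=\frac1{50}$, and call a factor *short* if $p_a<\delta/5$. The algorithm maintains a set of *active* constraints, and uses the following notions.

- An *end* is a constraint together with one of its two variables, from which it inherits its value $y$ and its distances. By Equation 4, the two ends of a constraint are at distance $\frac12$.
- Two active ends are *linked* if their distance is less than $\delta$. A *cluster* is a connected component under links, and a *pair* is a cluster of two ends.
- Each pair joins two distinct active constraints, and each constraint meets at most two pairs. The active constraints are thus arranged in paths and cycles, which we call *chains*. The *length* of a chain is the sum of $d(u,v)$ over its pairs $\{u,v\}$.
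- A factor *crosses* a set of variables if it has variables both inside and outside it. Among the balls $\{v:d(v,S)\le t\}$ with $0\le t<\rho$, choose one crossed by the least weight of short factors. We write $\mathrm{Cut}(S,\rho)$ for the short factors that cross it.

---
**Algorithm 1** Twist-then-Split

**input:** a structure, with the probabilities $p_a$ and distances $d$
**output:** a splitting set $F$
**main:**

1: $F\leftarrow$ all factors that are not short; make every constraint active
2: **while** some constraint is active **do**
3: &emsp; recompute the clusters and chains
4: &emsp; **if** some cluster is a single end $u$ **then**
5: &emsp;&emsp; add $\mathrm{Cut}(\{u\},\frac25\delta)$ to $F$, and deactivate the constraint of $u$
6: &emsp; **else**
7: &emsp;&emsp; choose a chain of length at least $\delta$
8: &emsp;&emsp; add $\mathrm{Cut}(S,\frac25\delta)$ to $F$, for each pair $S$ of the chain
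9: &emsp;&emsp; add to $F$ the lightest $\mathrm{Cut}(\{u\},\frac25d(u,v))$, over its pairs $\{u,v\}$ with $d(u,v)>0$
10: &emsp;&emsp; deactivate the constraints of the chain
11: **return** $F$

---

**Proposition 2** *The chain required on Line 7 always exists, and Algorithm 1 returns a splitting set of weight at most $250\,\Phi$.*

Theorem 2 follows, since $\tau\le w(F)$. The algorithm serves only as a proof, as its input comes from solving MAP problems. Its key step is Line 7: if the ends were crowded together and all chains had small length, we could describe independent random bits with less than one bit each.

## 6 Examples

Our first two examples show that the constants of Theorem 3 are optimal. For $n>r\ge2$, let $M=\binom nr$ and $D=\binom{n-1}{r-1}$, so that $nD=rM$.

**A compensation that is too high.** For $p=1,\dots,n$, take binary variables $I_p,O_p$ and a variable $Z_p$ with states $(z_p,b_p)\in\{1,\dots,n\}\times\{0,1\}$. Say that $p$ is *marked* if $z_p=p$. We relax the constraints $O_p\equiv I_{p+1}$ for $p<n$. The factors impose the following penalties:

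- Each set of $r$ variables $Z_p$ costs 1, unless their coordinates $z_p$ all agree.
- Each marked $p$ costs $D$.
- Factors on $(Z_p,I_p)$ and $(Z_p,O_p)$ require $I_p=O_p=b_p$ if $p$ is marked, and $I_p=0$, $O_p=1$ otherwise. Each costs $(r+1)M$ when violated.

The factors of the first kind form a splitting set, so $\tau\le M$.

If all $z_p$ agree, then exactly one $p$ is marked. If they do not, at most $\binom{n-1}r$ factors of the first kind are satisfied, so at least $D$ are violated. Hence $\mathsf{r\text{-}map}^\star=-D$. Either state of $I_p$ or $O_p$ attains this value, by setting every $z$ coordinate to $p$. The constant parameters $\theta=-D/2$ therefore satisfy both Equations 1 and 2, with $U=-D$.

Consider now a valid assignment that satisfies the factors of the third kind. The sequence $I_1,O_1,\dots,O_n$ never decreases, and it increases at each unmarked $p$. Thus at least $n-1$ indices are marked. Their coordinates $z_p$ are distinct, so at most one factor of the first kind is satisfied, and the total penalty is at least $(n-1)D+M-1$. Violating a factor of the third kind costs more than this. Therefore
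$$U-\mathsf{map}^\star\ge(r+1)M-2D-1,$$
which is $(r+1-o(1))M$ as $n$ grows.

This example also bears on a point left open in [1], namely whether a REC-I bound can be worse than the relaxation. For $r=2$ and $n=3$, we have $U=-2$ and $\mathsf{map}^\star\le-6$, so $\mathsf{lp}^\star\le-3$ by Theorem 1. Add optimal multipliers $\lambda_e(x_i)$ and $-\lambda_e(x_j)$ of Equation 3 to the model as unary factors, and subtract them from the parameters. The functions $c$ and $s_e$ do not change, so we still have a REC-I compensation of value $-2$, but now $\mathsf{r\text{-}map}^\star\le-3$. Such a compensation thus exists already for $k=2$. We do not claim that the algorithm of [1] reaches it from its suggested initialization.

**A compensation that is too low.** Take $n$ binary variables, with $n$ large enough that $D>2$. Each variable earns $D-2$ in state 1, and each set of $r$ variables costs 1 unless they all agree. Give each of these $M$ agreement factors its own clones, so that $\tau\le M$.

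Let every parameter be $0$ at state 0 and $-1$ at state 1. Then $\mathsf{c\text{-}map}(X{=}0)=0$ and $\mathsf{c\text{-}map}(X{=}1)=-2$ for every variable and clone, so Equation 1 holds with $U=0$. However,
$$\mathsf{map}^\star=n(D-2)=(r-o(1))M.$$
The optimal assignment of this compensation is valid, but it is not a MAP assignment. The certificate of [1, Theorem 2] should therefore be restricted to REC-I (cf. [10]).

**Comparisons can need many states.** Theorem 2 has no analogue for Theorem 4. Take variables $X,Y_1,\dots,Y_L$, with two unit-weight factors $a_t,b_t$ on each pair $(X,Y_t)$. In $\mathcal R$, every $a_t$ uses $X$ and every $b_t$ uses one clone $X'$. In $\mathcal R'$, there are copies $X_1,\dots,X_L$, where $a_t$ uses $X_t$ and $b_t$ uses $X_{t+1}$, cyclically. Then $\mathcal R'$ is a single cycle with word $(X'^{-1}X)^L$, so $\tau(\mathcal R,\mathcal R')=1$.

Suppose that $L=q!$ and that $X$ has at most $q$ states. Under a distribution $\mu$ consistent for $\mathcal R$, the law of $(X,X')$ is a circulation on the states. It is thus a mixture of uniform laws on the arcs of directed cycles, whose lengths divide $L$. Draw such a cycle and a uniform starting point, and wind it around $X_1,\dots,X_L$. Then draw each $Y_t$ from its conditional law under $\mu$ given $(X,X')=(X_t,X_{t+1})$. The result is consistent for $\mathcal R'$ and preserves the marginal of every factor. Hence $\mathsf{lp}^\star_{\mathcal R}\le\mathsf{lp}^\star_{\mathcal R'}$ for all such models.

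## 7 Discussion

Bounding an error by the total range of deleted factors is a familiar idea. It underlies the decompositions of Jung and Shah [8] and the bounded max-sum algorithm [9], and the upper bound in Theorem 1 uses the same reasoning. Those methods choose the factors and actually delete them. Our contribution is that this quantity characterizes the error of compensation, and of dual decomposition, on every individual structure: exactly in general, and up to a universal constant for binary variables.

A second line of work bounds the quality of the assignment decoded from a max-product fixed point [10, 11, 12], and so assumes that such an assignment can be decoded. Theorem 3 concerns values and max-marginals instead, allows ties, and covers structured relaxations. Its lower bound uses an exchange argument in the spirit of Weiss and Freeman [10]. As for comparisons, further splitting is known to weaken an uncompensated bound [3]. Theorem 4 gives a necessary and sufficient condition after compensation. Its proof draws on the view of linear programming relaxations as optimization over graph covers [13].

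Twisted models are gain graphs [14], and in the binary case their error is a weighted frustration of a signed graph. Solé and Zaslavsky bounded the largest frustration of an unweighted graph by viewing it as a covering radius [15]. Our entropy argument is a relative of their counting bound, and cutting around disjoint balls is standard for multiway cuts [16]. The order in which Algorithm 1 deactivates constraints is what lets us combine the two for arbitrary weights and relaxations.

We have not optimized the constant 250. No fixed number $q$ of states attains $\tau$ on all structures. On the fully relaxed complete graph with unit weights, a random valid assignment shows that the error is at most $(1-q^{-2})\binom n2$, whereas $\tau=(1-2/n)\binom n2$. We leave open whether a number of states depending only on $\varepsilon$ always attains $(1-\varepsilon)\tau$.

## A Proofs

### Proof of Proposition 1

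Equation 2 gives $s_e(x_i)\ge c(\mathbf x)/(1+k)$ for every assignment $\mathbf x$. For a consistent $\mu$, we thus have
$$\mathbb E_\mu f=\mathbb E_\mu c-\sum_e\mathbb E_\mu s_e(X_i)\le\tfrac1{1+k}\mathbb E_\mu c\le U.$$

For the second claim we use a zero-temperature limit, as in [6]. For $T>0$, maximize over consistent $\mu$ the function
$$\mathbb E_\mu f+T\Big[H(\mathbf X)+\sum_eH(\mathbf X\mid X_i)\Big],$$
where $X_i$ is the first variable of $e$. The maximum $V_T$ tends to $\mathsf{lp}^\star$ as $T\to0$.

The uniform distribution is consistent, conditional entropy is concave, and $H(\mathbf X)$ has infinite inward slope at the boundary. The maximizer $\mu$ is therefore strictly positive. Writing $\mu_e$ for the common marginal of $X_i$ and $X_j$, there are Lagrange multipliers $\lambda_e$ for which
$$f(\mathbf x)-T(1+k)\log\mu(\mathbf x)+\sum_e\big[T\log\mu_e(x_i)+\lambda_e(x_i)-\lambda_e(x_j)\big]$$
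is constant in $\mathbf x$. Averaging under $\mu$ shows that the constant is $V_T$. Normalize each $\lambda_e$ to vanish at one state, and set $\theta(X_i)=V_T+T\log\mu_e+\lambda_e$ and $\theta(X_j)=-\lambda_e$. Then
$$c(\mathbf x)=(1+k)\big[V_T+T\log\mu(\mathbf x)\big],\qquad s_e(x)=V_T+T\log\mu_e(x).$$
A marginal probability is within a fixed factor of its largest term. Hence Equation 2 holds up to $O(T)$, and $U=V_T+O(T)$. It remains to show that the parameters stay bounded, since any limit point is then the required compensation.

Write $g\approx g'$ if the range of $g-g'$ stays bounded as $T\to0$. Consider a component of the forest of constraints, with $n\ge2$ variables. By the approximate Equation 2, there is a function $b$ with $\mathsf{c\text{-}map}(X{=}\cdot)\approx b$ for its variables, and $s_e\approx b/(1+k)$ for its constraints.

Let $\Theta_X$ be the sum of the parameters on $X$. Changing the state of $X$ alone changes $f$ by a bounded amount, so $\Theta_X\approx\mathsf{c\text{-}map}(X{=}\cdot)\approx b$. The identity $\sum_X\Theta_X=\sum_es_e$ now gives $nb\approx(n-1)b/(1+k)$, so $b\approx0$. Thus all $\Theta_X$ and $s_e$ have bounded range. Removing the leaves of the component one at a time shows the same for each parameter.

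Finally, $\theta(X_j)$ vanishes at one state and $\max s_e=V_T+O(T)$, so all parameters are bounded. $\square$

### Proof of Theorem 1

Let $F$ be a splitting set and let $\mu$ be consistent. Root each tree of pieces, and sample each root from its marginal under $\mu$. Sample each other piece from its marginal, conditioned on satisfying the constraint to its already sampled parent. By consistency and induction, each piece has the same law as under $\mu$.

The resulting assignment is valid. A factor outside $F$ lies within one piece and keeps its expectation, while a factor in $F$ loses at most $w_a$. Hence $\mathsf{map}^\star\ge\mathbb E_\mu f-w(F)$.

For equality, take the twisted model whose $k$ labels are the standard basis of $\mathbb Z_2^k$. Every cycle through a constraint has a nonzero label sum. The factors violated by a valid assignment therefore form a splitting set, so $\mathsf{map}^\star\le-\tau$, while $\mathsf{lp}^\star=0$. $\square$

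### Proof of Corollary 1

Let $F$ be a splitting set of a relaxation with treewidth at most $\omega$. The original graph without $F$ is obtained from the pieces by repeatedly identifying two variables that lie in different components. This does not increase treewidth. By Theorem 1, and since $\mathsf{lp}^\star\le\mathsf{r\text{-}map}^\star$, both worst-case errors are at least the least deletion weight.

Conversely, suppose that deleting $F$ leaves treewidth at most $\omega$, and give each factor of $F$ its own clones. This relaxation has treewidth at most $\omega$. Resetting the clones to agree with their variables loses at most $w(F)$, so $\mathsf{r\text{-}map}^\star-\mathsf{map}^\star\le w(F)$. $\square$

### Proof of Proposition 2

*The chain exists.* Suppose that some constraint is active, no cluster is a single end, and every chain has length less than $\delta$. For a chain $C$, let $\zeta_C=\sum_{e\in C}\xi_e$. These are independent uniform bits, as the chains are disjoint. By Equation 4, $\zeta_C$ is the sum of $y$ over all ends of $C$.

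Let $\pi_C$ be the sum of $y$ over those ends of $C$ that lie in pairs. By the union bound, $\Pr(\pi_C=1)<\delta$. If $C$ were a cycle we would have $\pi_C=\zeta_C$, which is impossible. Hence all chains are paths, say $m\ge1$ of them, and each has two ends outside pairs. These $2m$ ends make up the clusters of size at least three, whose number is thus $n\le2m/3$.

Choose a root and a spanning tree of links in each of these $n$ clusters. The bits $\zeta_C$ are determined by:

- the $n$ values of $y$ at the roots;
- the $2m-n$ sums $y_u+y_v$ along the tree links;
- the $m$ bits $\pi_C$.

Each bit of the last two kinds equals 1 with probability less than $\delta$. Let $h$ be the binary entropy in bits, so that $h(1/50)<0.1415<1/7$. Subadditivity of entropy gives
$$m\le n+(3m-n)h(\delta)\le\tfrac23m+\tfrac73m\,h(\delta)<m,$$
a contradiction. Each round therefore deactivates a constraint, and the algorithm terminates.

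*The output is a splitting set.* We show by induction that, after each round, no cycle of $G-F$ uses an inactive constraint. Let $K$ be a cycle of $G-F$ at the end of a round. By induction, it uses only constraints that were active when the round began.

If $A$ is a ball chosen in this round, every factor that crosses $A$ is now in $F$. The cycle can thus enter or leave $A$ only through constraints. It follows that the constraints of $K$ have an even number of ends in $A$.

A ball of radius less than $\delta$ around a cluster contains no active ends other than those of the cluster. On Line 5, this means that $K$ avoids the constraint of $u$. On Line 8, it means that $K$ uses both or neither of the constraints at each pair, and so all or none of the chain. The ball on Line 9 contains $u$ and no other active end, so $K$ uses none of the chain.

*The weight is at most $250\,\Phi$.* Call a cluster treated on Line 5 or Line 8 a *site*. Any two sites are at distance at least $\delta$. Within one round this holds because they are distinct clusters. Across rounds, the ends of the earlier site are all deactivated, so the ends of the later site were active and outside that cluster when it was treated.

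For a site $S$, let $\mathrm{vol}(S)$ be the sum of $w_ap_a$ over the short factors that have a variable at distance less than $\frac25\delta$ from $S$. A factor counted for two sites would put them at distance less than $\frac25\delta+\frac15\delta+\frac25\delta=\delta$. Therefore
$$\sum_S\mathrm{vol}(S)\le\sum_{a\text{ short}}w_ap_a .$$

Let $S'$ be a nonempty subset of a site $S$, and let $0<\rho\le\frac25\delta$. The radii $t\in[0,\rho)$ at which a short factor $a$ crosses the ball around $S'$ form an interval of length at most $p_a$. This interval is empty unless $a$ is counted in $\mathrm{vol}(S)$. Averaging over $t$ gives
$$w\big(\mathrm{Cut}(S',\rho)\big)\le\mathrm{vol}(S)/\rho .$$

Lines 5 and 8 thus cost at most $\frac5{2\delta}\mathrm{vol}(S)$ for each site. On Line 9, the distances $d(u,v)$ sum to at least $\delta$. Some pair with positive distance therefore has
$$\frac{\mathrm{vol}(\{u,v\})}{d(u,v)}\le\frac1\delta\sum_{S\text{ in the chain}}\mathrm{vol}(S),$$
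so Line 9 costs at most $\frac5{2\delta}$ times the total volume of the chain's pairs.

The short factors of $F$ thus weigh at most $\frac5\delta\sum_{a\text{ short}}w_ap_a$. Every other factor has $w_a\le\frac5\delta w_ap_a$. Hence $w(F)\le\frac5\delta\Phi=250\,\Phi$. $\square$

### Proof of Theorem 3

Write $c^\star=\mathsf{c\text{-}map}^\star$ and $B_X(x)=c^\star-\mathsf{c\text{-}map}(X{=}x)\ge0$. The two variables of a constraint $e$ have the same function, which we call $B_e$. Equations 1 and 2 say that $s_e=U-\beta B_e$, where $\beta=1$ for REC-BP and $\beta=1/(1+k)$ for REC-I. For a valid assignment $\mathbf x$, with common state $x_e$ on constraint $e$, we obtain
$$f(\mathbf x)=U-\big[c^\star-c(\mathbf x)\big]+\beta\sum_eB_e(x_e).\tag{5}$$
Note also that $\mathsf{c\text{-}map}(X{=}x)-kU=U-B_X(x)$.

Let $F$ be a splitting set of weight $\tau$. Write $c=\sum_Pc_P+\sum_{a\in F}\phi_a$, where $c_P$ collects the parameters and the remaining factors of piece $P$. Let $w_P$ be the weight of the factors of $F$ that meet $P$, so that $\sum_Pw_P\le r\tau$.

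Root the trees of pieces, taking the piece of $X$ as one root. Give each piece an *entry variable* $Y_P$. This is $X$ for the piece of $X$, any variable for another root, and otherwise the variable constrained to the parent piece.

*Upper bounds.* We build a valid assignment $\mathbf x$ outward from the roots. Set $X=x$, and give the entry variable of each other root a state with $B=0$. Once the state $y_P$ of $Y_P$ is known, choose an assignment $\mathbf z^P$ that attains $\mathsf{c\text{-}map}(Y_P{=}y_P)$, and copy it onto $P$. The constraints then fix the entry states of the children of $P$.

Replacing $\mathbf z^P$ on $P$ by a maximizer of $c_P$ loses at most $w_P$ on the factors of $F$, and cannot raise $c$ above $c^\star$. Hence
$$\max c_P-c_P(\mathbf x)\le B_{Y_P}(y_P)+w_P.$$
Since $c^\star\le\sum_P\max c_P+\sum_{a\in F}\max\phi_a$, summing over the pieces gives
$$c^\star-c(\mathbf x)\le B_X(x)+\sum_eB_e(x_e)+(r+1)\tau .$$

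For REC-BP, Equation 5 now gives $\mathsf{map}(X{=}x)\ge U-B_X(x)-(r+1)\tau$, as required.

For REC-I, choose $x$ with $B_X(x)=0$. By induction every $\mathbf z^P$ maximizes $c$, so every $B_e(x_e)$ is zero. Equation 5 then gives $\mathsf{map}^\star\ge U-(r+1)\tau$.

*Lower bounds.* For REC-I, the bound follows from Proposition 1. For REC-BP, let $\mathbf x$ be any valid assignment with $X=x$, and let $\mathbf y$ maximize $c$. Let $\mathbf z^P$ now agree with $\mathbf x$ on $P$ and with $\mathbf y$ elsewhere. The value of $B_{Y_P}$ at the state given by $\mathbf x$ is at most $c(\mathbf y)-c(\mathbf z^P)$. Summing over the pieces,
$$B_X(x)+\sum_eB_e(x_e)\le c^\star-c(\mathbf x)+\sum_{a\in F}\Big[\phi_a(\mathbf x)+(m_a-1)\phi_a(\mathbf y)-\sum_{P\text{ meeting }a}\phi_a(\mathbf z^P)\Big],$$
where $m_a\le r$ is the number of pieces that $a$ meets. Each bracket is a sum of $m_a$ differences of values of $\phi_a$, and so is at most $rw_a$. Equation 5 gives $f(\mathbf x)\le U-B_X(x)+r\tau$, as required.

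Maximizing over $x$ gives the bounds on $U-\mathsf{map}^\star$ for REC-BP. The optimality of the constants was shown in Section 6. $\square$

### Proof of Theorem 4

Let $\Gamma$ be the free group generated by the copies in $\mathcal R$.

*Upper bound.* Let $F$ meet every lost cycle. We can choose elements $g_a\in\Gamma$ for the factors outside $F$, and $h_Y\in\Gamma$ for the copies $Y$ in $\mathcal R'$, such that
$$g_a=h_YX^a\quad\text{whenever }a\notin F\text{ uses the copy }Y\text{ of }X\text{ in }\mathcal R'.\tag{6}$$
To do so, propagate Equation 6 along a spanning forest of $\mathcal R'-F$. It then holds on each remaining edge, because the word of the corresponding fundamental cycle is the identity.

Consider the bipartite graph $\mathcal T$ with a node for each $g\in\Gamma$, and a node $(h,X)$ for each $h\in\Gamma$ and original variable $X$. We join $(h,X)$ to $hC$ for each copy $C$ of $X$ in $\mathcal R$. A cycle of $\mathcal T$ would give an identity
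$$C_1^{-1}C_1'\cdots C_m^{-1}C_m'=1\qquad\text{with } C_t\ne C_t' \text{ and } C_t'\ne C_{t+1}.$$
The word on the left is reduced and nonempty, so this is impossible, and $\mathcal T$ is a forest.

Let $\mu$ be consistent for $\mathcal R$, and let $\mu_X$ be the common marginal of the copies of $X$. Restrict $\mathcal T$ to the finitely many nodes $g_a$ and $(h_Y,X)$, where $Y$ is a copy of $X$. By sampling conditionally along this forest, we obtain an assignment $\mathbf x^g$ with law $\mu$ at each node $g$, and a state with law $\mu_X$ at each node $(h,X)$. We do this so that, on each edge, the state at $(h,X)$ is the state of $C$ in $\mathbf x^{hC}$.

Give each copy $Y$ of $X$ in $\mathcal R'$ the state at $(h_Y,X)$. This distribution is consistent for $\mathcal R'$. By Equation 6, each factor $a\notin F$ receives the states that it has in $\mathbf x^{g_a}$, and so keeps its expectation. Hence $\mathsf{lp}^\star_{\mathcal R'}\ge\mathsf{lp}^\star_{\mathcal R}-w(F)$.

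*Lower bound.* We use the classical fact that free groups are residually finite: given finitely many non-identity elements, there is a homomorphism to a finite group $Q$ that sends none of them to the identity. Apply this to the words of the lost cycles, and identify each generator with its image.

Give every variable the states $Q$. Let $\phi_a$ be $0$ if the product $x_XX^a$ is the same for all variables $X$ of $a$, and $-w_a$ otherwise.

In $\mathcal R$, give each copy $C$ the state $gC^{-1}$, for a common uniform $g\in Q$. This distribution is consistent and violates no factor, so $\mathsf{lp}^\star_{\mathcal R}=0$.

In $\mathcal R'$, suppose that an assignment satisfies all the factors of a cycle. Then Equation 6 holds in $Q$ along that cycle, with $h_Y$ the state of $Y$ and $g_a$ the common product at $a$. The word of the cycle is thus the identity in $Q$, so the cycle is not lost. Every assignment therefore violates a factor on each lost cycle, and $\mathsf{lp}^\star_{\mathcal R'}\le-\tau(\mathcal R,\mathcal R')$. $\square$
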